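# The Price of a Flipped Label in Linear Dueling Bandits on Every Action Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference labels can be flipped by an adversary who sees the compared actions and the true outcome. For $d$-dimensional linear dueling bandits, Di, He and Gu (2025) showed that $C$ flips add $\tilde O(dC)$ regret, and that this is tight on one action set. When $C$ is unknown, their algorithm pays regret $R$ to tolerate about $R/d$ flips. We determine how far both guarantees can be improved on each fixed compact action set.

We define a geometric quantity $\Gamma(\lambda,s)$, where $s$ is the ratio of the trivial regret to $R$. For link functions with a bounded slope ratio, and any $R$ above roughly $d\sqrt T$, the number of flips needed to raise the regret of the best algorithm from $R$ to $\lambda R$ is $R/\Gamma(\lambda,s)$, up to logarithms. One algorithm attains this for all $\lambda$ at once, without knowing $C$.

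For long horizons, the price $d$ per flip and the tolerance $R/d$ cannot be improved on **any** finite action set. On the Euclidean ball, the minimax regret is $\tilde\Theta(d\sqrt T+\sqrt d\,C)$ while this is sublinear. With an unknown budget, the optimal regret on the ball is $R+dC^2/R$ until $C$ reaches $R$. For long horizons, no action set is more robust than the ball.

## 1 Introduction

Dueling bandits model a learner who improves its decisions from pairwise comparisons. Comparisons are easy to collect from people, and they are also easy to falsify. A basic question is how much regret one false label can cause.

Di et al. (2025) answered this question in the worst case. Their algorithm RCDB has regret $\tilde O((d\sqrt T+dC)/\kappa)$ against $C$ flips, where $\kappa$ bounds the slope of the link function from below. They also prove a matching lower bound. If $C$ is unknown, RCDB is tuned to a threshold and has no guarantee beyond it.

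Their optimality results leave two questions open. First, the lower bound combines two different problems: the term $d\sqrt T$ is proved on the Euclidean ball, and the term $dC$ on the standard basis vectors. Their experiments use a third action set, the hypercube. A learner knows its own action set, so it needs the price of a flip on that set. Second, it is not known whether the regret on a given set must jump to $\Omega(T)$ at the threshold or can grow gradually.

We answer both questions for every fixed action set. Our contributions are as follows.

- We define the *flip price* $\Gamma(\lambda,s)$ through an $L_1$ design problem. We prove a lower bound in terms of $\Gamma$ for every algorithm and every action set (Theorem 5.4).
- We give an algorithm, Geometry-Aware Robust Dueling (GARD), that matches this bound for all budgets simultaneously (Theorem 5.3). For known $C$, it replaces $dC$ by $\Gamma C$ and keeps the term $d\sqrt T$ (Theorem 5.2). This requires an estimator that combines $L_1$ robustness with the noise level of least squares.
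- We show that the price per flip always lies between $\sqrt{d+1}$ and $d+1$. For every polytope, its long-horizon limit is at least $d$ (Theorems 6.1 and 6.2).
- We compute the whole trade-off for all $\ell_p$ balls with $1<p<\infty$. We also show that convex sets with rounded corners withstand about $R$ flips, which is $d$ times the tolerance guaranteed for RCDB (Theorem 6.3).

**Table 1.** Prices and tolerances, up to logarithms and constants depending on the link and on $p$.

| Source | Action set | Regret per flip, $C$ known | Flips that raise regret from $R$ to $\lambda R$ |
|---|---|---|---|
| Di et al. (2025) | any | at most $d$ | at least $R/d$ |
| Di et al. (2025) | basis vectors | $d$ | |
| This paper | any fixed set | $\Gamma(1,s)$ | $R/\Gamma(\lambda,s)$ |
| This paper | any finite set, $s/\lambda$ large | $d$ | $R/d$ |
| This paper | $\ell_p$ ball, $1<p\le2$ | $d^{1/p}$ | $R\min\{1,\lambda^{1-1/p}d^{-1/p}\}$ |
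| This paper | $\ell_p$ ball, $2\le p<\infty$ | $\sqrt d$ | $R\min\{1,\sqrt{\lambda/d}\}$ |

**Notation.** We write $\mathrm{Aff}$ for the space of affine functions on $\mathbb R^d$, and $D=d+1$ for its dimension. The point mass at $a$ is $\delta_a$. The conjugate exponent of $r$ is $r'=r/(r-1)$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(4dT)$. A subscript $p$ allows dependence on $p$.

## 2 Related Work

**Linear Bandits with Corruption.** The corruption model goes back to Lykouris et al. (2018). Against an adversary who sees the chosen action, Bogunovic et al. (2021) proved an $\Omega(dC)$ lower bound on a particular action set. He et al. (2022) matched it and gave an impossibility result for unknown $C$. Liu et al. (2024) obtained $\sqrt d\,C$ against a weaker adversary, who does not see the action. Recent extensions cover generalized linear rewards (Kim et al., 2026) and adversarial rewards (Di and Gu, 2026). These works measure optimality over the worst action set. Zhao and Tan (2026) show that geometry affects instance-dependent regret, for perturbations of the parameter that do not depend on the chosen action.

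**Dueling Bandits with Adversarial Feedback.** Agarwal et al. (2021) and Saha and Gaillard (2022) treat finitely many unstructured arms. The work closest to ours is Di et al. (2025), which Oh (2026) extends to delays and post-serving contexts. Cheng et al. (2024) study corrupted concave utilities. They exhibit instances with price $d$, and a trade-off between efficiency and robustness for particular gradient methods. We are not aware of an earlier characterization, for a given action set, of either the price or the optimal trade-off.

**Techniques We Build On.** Our design problem is an $L_1$ analogue of the allocation program of Lattimore and Szepesvári (2017), and a relative of the constrained decision-estimation coefficient (Foster et al., 2023). The algorithm uses inverse gap weighting (Abe and Long, 1999) and designs on gap-rescaled actions (Foster et al., 2021). Its induction over epochs follows Simchi-Levi and Xu (2022). The estimator relies on Maurey's sampling argument (Pisier, 1981). The attack makes one instance imitate another, as in Bogunovic et al. (2021) and He et al. (2022). Our treatment of polytopes is suggested by the use of flags of faces in Hilbert geometry (Vernicos, 2014).

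## 3 Preliminaries

We use the model of Di et al. (2025) with a fixed action set. The set $\mathcal A\subset\mathbb R^d$ is compact, known, and affinely spans $\mathbb R^d$. In round $t\le T$, the learner picks $a_t,b_t\in\mathcal A$. A label $l_t\in\{0,1\}$ is then drawn with mean $\sigma(\langle a_t-b_t,\theta^*\rangle)$. The adversary sees the history, the pair and $l_t$, and reports $o_t\in\{l_t,1-l_t\}$. It may flip at most $C$ labels.

Define the gap function, the reward range and the regret by
$$
\Delta_\theta(a)=\max_{b\in\mathcal A}\langle b-a,\theta\rangle,\qquad |\theta|_{\mathcal A}=\max_{a\in\mathcal A}\Delta_\theta(a),\qquad \mathrm{Regret}(T)=\sum_{t=1}^T\big[\Delta_{\theta^*}(a_t)+\Delta_{\theta^*}(b_t)\big].
$$

**Assumption 3.1.** The parameter $\theta^*$ lies in $\Theta=\{\theta:|\theta|_{\mathcal A}\le B\}$.

**Assumption 3.2.** The link $\sigma:[-B,B]\to[0,1]$ is known, twice differentiable, and satisfies $\sigma(z)+\sigma(-z)=1$. Moreover, $0<\kappa\le\dot\sigma\le L$ and $|\ddot\sigma|\le M\dot\sigma^2$.

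In particular, $\kappa B\le1/2$. The linear link in the lower bound of Di et al. has $L=\kappa$ and $M=0$. For the sigmoid with $B=O(1)$, we may take $\kappa$, $L$ and $M$ to be constants. Bounding the reward range makes the problem independent of coordinates. On the Euclidean unit ball, $|\theta|_{\mathcal A}=2\|\theta\|_2$.

**Definition 3.3 (Flip price).** For $\theta\in\mathbb R^d$, $\lambda\ge1$ and $f\in\mathrm{Aff}$, let
$$
\|f\|_{\theta,\lambda}=\max_{a\in\mathcal A}\frac{|f(a)|}{\Delta_\theta(a)+\lambda}.
$$
A finite measure $\mu$ on $\mathcal A$ is *feasible* if $\int|f|\,d\mu\ge\|f\|_{\theta,\lambda}$ for all $f\in\mathrm{Aff}$. Its *cost* is $\int(\Delta_\theta+1)\,d\mu$. Let $\gamma_\lambda(\theta)$ be the infimum of the cost over feasible measures, and put
$$
\Gamma(\lambda,s)=\sup_{|\theta|_{\mathcal A}\le s}\gamma_\lambda(\theta),\qquad s\in(0,\infty].
$$

To read this definition, measure rewards in units of $R/T$ and think of $\mu$ as the learner's allocation of plays. A change $f$ of the rewards with $\|f\|_{\theta,\lambda}\ge1$ can make some action better than the current optimum by $\lambda$. Hiding this change takes a number of flips proportional to $\int|f|\,d\mu$. The learner wants the cheapest allocation under which every such change is expensive to hide.

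By the domination theorem of Pietsch (1967), $\gamma_\lambda(\theta)$ is the 1-summing norm of the identity map from $(\mathrm{Aff},\|\cdot\|_{\theta,1})$ to $(\mathrm{Aff},\|\cdot\|_{\theta,\lambda})$. Our proofs do not need this fact.

**Lemma 3.4.** The function $\Gamma$ is invariant under invertible affine maps of $\mathcal A$. It is nonincreasing in $\lambda$ and nondecreasing in $s$. For $c\ge1$,
$$
\Gamma(\lambda,s)\le c\,\Gamma(c\lambda,s),\qquad \Gamma(\lambda,cs)\le c\,\Gamma(\lambda,s),\qquad \frac{|\theta|_{\mathcal A}+1}{|\theta|_{\mathcal A}+\lambda}\le\gamma_\lambda(\theta)\le d+1.
$$
In particular, $\Gamma(\lambda,s)\ge1/2$ when $s\ge\lambda$.

## 4 Algorithm

GARD has one tuning parameter, a regret allowance $R\le BT$. Put
$$
s=BT/R,\qquad \Lambda=\{1,2,4,\dots\}\cap[1,s],\qquad J=|\Lambda|.
$$

**The design.** Each epoch explores with a distribution that serves all damage levels $\lambda$ together.

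**Lemma 4.1.** Let $m=\lceil c_0JD\log D\rceil$ for a suitable absolute constant $c_0$. Given $u\in\mathbb R^d$, put $g=\Delta_u+1$ and $G_\lambda=8J\gamma_\lambda(u)$. There is a probability measure $q$ on $\mathcal A$, with support $S$ of size at most $m$, such that for all $f\in\mathrm{Aff}$ and $\lambda\in\Lambda$,
$$
\|f\|_{u,1}\le2\sqrt D\,\|f/g\|_{L_2(q)},\qquad \|f\|_{u,\lambda}\le G_\lambda\|f/g\|_{L_1(q)}.\tag{1}
$$

**The estimator.** The direct analysis of least squares uses the first inequality in (1) and gives $d\sqrt T+dC$. The direct analysis of an $L_1$ minimum-distance estimator uses the second and gives $\Gamma\sqrt{dT}+\Gamma C$. We want the smaller term from each. The key point is that the bias which flips can induce in least squares is close to a multiple of a vector from a short list. We test the directions on that list with bounded weights.

Give $\mathbb R^S$ the inner product $\langle\cdot,\cdot\rangle_q$ of $L_2(q)$. Let $X=\{(f/g)|_S:f\in\mathrm{Aff}\}$, and let $P$ be the orthogonal projection onto $X$. By (1), each $h\in X$ comes from a unique $f$, so we may define $\|h\|_{(\lambda)}=\|f\|_{u,\lambda}$. Let $\chi_a=\mathbf 1_{\{a\}}/q(a)$, and set
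$$
K_\lambda=\lceil16D^2/G_\lambda^2\rceil,\qquad \mathcal V_\lambda=\Big\{\frac1{K_\lambda}\sum_{i=1}^{K_\lambda}\pm P\chi_{a_i}:a_i\in S\Big\}.
$$
For each $v\in\mathcal V_\lambda$, choose $w_{\lambda,v}\in\mathbb R^S$ with
$$
\langle w_{\lambda,v},v\rangle_q=\|v\|_{(\lambda)},\qquad |\langle w_{\lambda,v},h\rangle_q|\le\|h\|_{(\lambda)}\ \text{ for }h\in X,\qquad \|w_{\lambda,v}\|_\infty\le G_\lambda.\tag{2}
$$
Such a vector exists. By (1), a norming functional for $v$ has norm at most $G_\lambda$ on $X\subset L_1(q)$, and the Hahn–Banach theorem extends it to $L_1(q)$.

Let $\tau=\sqrt T/(\kappa R)$ and $\ell=\log(6mJ^2s)$. The set of plausible noise vectors is
$$
\mathcal N=\Big\{z\in\mathbb R^S:\ \|Pz\|_{L_2(q)}\le\tau\sqrt{2D\ell},\ \ |\langle w_{\lambda,v},z\rangle_q|\le\tau G_\lambda\sqrt{2K_\lambda\ell}\ \text{ for all }\lambda\in\Lambda,\ v\in\mathcal V_\lambda\Big\}.
$$
Finally, let $\psi$ be the inverse of $\sigma$, extended to $\mathbb R$ by its tangent lines at the two endpoints.

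> **Algorithm 1: Geometry-Aware Robust Dueling (GARD)**
>
> Set $\hat\theta_1=0$. For $k=1,2,\dots$, until $T$ rounds have been played:
>
> 1. Set $\epsilon_k=2^{1-k}B$ and $n_k=R/\epsilon_k$. Choose $\hat a_k\in\arg\max_{a\in\mathcal A}\langle a,\hat\theta_k\rangle$.
> 2. Construct $g$, $q$, $S$ and $\mathcal N$ for $u=\hat\theta_k/\epsilon_k$.
> 3. For each $a\in S$, play $(a,\hat a_k)$ for $N_a=\lceil n_kq(a)/g(a)\rceil$ rounds. Let $\bar o_a$ be the mean reported label.
> 4. Play $(\hat a_k,\hat a_k)$ for $\lceil n_k\rceil$ rounds.
> 5. For $a\in S$, put $y(a)=\dfrac{\psi(\bar o_a)}{\epsilon_kg(a)}$ and $h_\theta(a)=\dfrac{\langle a-\hat a_k,\theta\rangle}{\epsilon_kg(a)}$.
> 6. Let $(\hat\theta_{k+1},\hat z)$ minimize $\|y-h_\theta-z\|_{L_1(q)}$ over $\theta\in\Theta$ and $z\in\mathcal N$.

**Computational Complexity.** Step 6 is a convex program, but it can have exponentially many constraints. Our claims concern regret only.

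## 5 Main Results

For a sufficiently large absolute constant $c_1$, define
$$
R_0=c_1\log^3(4dT)\,\frac{d\sqrt T+Md^2}{\kappa}.
$$

### 5.1 Known Number of Flips

The upper bounds rest on an error estimate that holds at all damage levels simultaneously.

**Lemma 5.1.** Let $R_0\le R\le BT$. With probability at least $1-1/s$, for every completed epoch $k$, every $\lambda\in\Lambda$ and every $a\in\mathcal A$,
$$
|\langle a-\hat a_k,\hat\theta_{k+1}-\theta^*\rangle|\le\Big(\frac1{20}+\frac{48J\,\Gamma(\lambda,s)\,C}{\kappa R}\Big)\big(\Delta_{\hat\theta_k}(a)+\lambda\epsilon_k\big).
$$

For $C>0$, let $R_C$ be the solution of
$$
R_C=\frac C\kappa\,\Gamma(1,BT/R_C).
$$
It exists and is unique, because by Lemma 3.4 the function $\Gamma(1,\cdot)$ is continuous, nondecreasing, and takes values in $[1,d+1]$.

**Theorem 5.2.** Under Assumptions 3.1 and 3.2, the minimax expected regret $V(T,C)$ on any action set, with $C$ known, satisfies
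$$
\min\Big\{\frac{BT}{200},\ \frac{\kappa R_C}{6400L}\Big\}\le V(T,C)\le\tilde O\Big(\frac{d\sqrt T+Md^2}{\kappa}+R_C\Big).
$$

Thus $\Gamma(1,\cdot)$ is the regret per flip. We derive this theorem from the case $\lambda=1$ of the next two results.

### 5.2 Unknown Number of Flips

**Theorem 5.3 (Upper bound).** Under Assumptions 3.1 and 3.2, run GARD with $R_0\le R\le BT$. For every $\lambda\in[1,s]$ and every adversary with
$$
C\le\frac{\kappa R}{2000\,J\,\Gamma(\lambda,s)},
$$
we have $\mathbb E\,\mathrm{Regret}(T)\le16J\lambda R$. Here $J\le\log_2(2T)$.

Call an algorithm *$R$-efficient* if, when no label is flipped, its expected regret is at most $R$ for every $\theta^*\in\Theta$. It may be randomized and may know $C$.

**Theorem 5.4 (Lower bound).** Under Assumptions 3.1 and 3.2, fix any action set and any $R$-efficient algorithm. Let $s=BT/R$ and $1\le\lambda\le s/200$. If
$$
C\ge\frac{6400\,LR}{\Gamma(\lambda,s)},
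$$
then some $\theta^*\in\Theta$ and some adversary with budget $C$ force $\mathbb E\,\mathrm{Regret}(T)\ge8\lambda R$.

**Remark 5.5.** GARD is $16JR$-efficient, and it receives neither $C$ nor $\lambda$. By Theorem 5.4 and Lemma 3.4, an equally efficient algorithm can tolerate at most $O((L/\kappa)\log^3(2T))$ times as many flips, at any damage level covered by that theorem. So there is essentially no conflict between protection against small attacks and protection against large ones.

The proofs are in Appendices A and B.

## 6 Results for Specific Action Sets

### 6.1 Key Ideas

At a vertex of a cube, the gap function is a sum of $d$ nonnegative affine functions. The learner must divide its regret among them, and the adversary attacks the one that receives the least. This gives price $d$. Every polytope has the same structure, once the $d$ functions are allowed to have widely separated scales.

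On a ball, the learner can perturb all coordinates at once with random signs. Every change of the parameter then affects a typical comparison, and this saves a factor $\sqrt d$. Curvature helps further: a perturbation of size $\eta$ costs only $\eta^2$ in regret, but gives a signal of order $\eta$.

### 6.2 Theoretical Results

**Theorem 6.1 (All sets).** For every action set, every $s>0$ and every $\lambda\ge1$,
$$
\sqrt{d+1}\le\Gamma(1,s)\le d+1,\qquad \Gamma(\lambda,\infty)\ge\max\Big\{1,\sqrt{(d+1)/\lambda}\Big\}.
$$

The case $\lambda=1$ reflects the classical range of the 1-summing constant (Garling and Gordon, 1971).

**Theorem 6.2 (Finite sets).** Suppose the convex hull of $\mathcal A$ is a polytope. Then $\Gamma(\lambda,\infty)\ge d$ for all $\lambda\ge1$. There is also a constant $s_{\mathcal A}$ such that $\Gamma(\lambda,s)\ge d/2$ whenever $s\ge s_{\mathcal A}\lambda$. One may take $s_{\mathcal A}=1$ for a simplex and $s_{\mathcal A}=d$ for a hypercube.

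Call $\mathcal A$ *$\varrho$-round* if it is convex, has diameter at most $2$, and is a union of Euclidean balls of radius $\varrho$.

**Theorem 6.3 (Curved sets).**

(a) Let $\mathcal A$ be the $\ell_p$ unit ball with $1<p<\infty$, and let $r=\min\{p,2\}$. For $1\le\lambda\le s$,
$$
\Gamma(\lambda,s)=\Theta_p\big(1+d^{1/r}\lambda^{-1/r'}\big).
$$

(b) If $\mathcal A$ is $\varrho$-round, $s\ge1$ and $\lambda\ge\sqrt{ds}/\varrho$, then $\Gamma(\lambda,s)\le234$.

By part (a), the Euclidean ball attains the bound of Theorem 6.1, up to a constant, for every $\lambda$. In terms of regret, these theorems give the following.

**Corollary 6.4.** Let $R_0\le R\le BT/200$.

(a) On every action set, $12800LR$ flips force expected regret $BT/25$ on every $R$-efficient algorithm. On a polytope with $R\le BT/s_{\mathcal A}$, already $12800LR/d$ flips force expected regret $8BT/\max\{200,s_{\mathcal A}\}$.

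(b) On a $\varrho$-round set, GARD has expected regret at most $16J\sqrt{dRBT}/\varrho$ for all $C\le c\kappa R/J$. Here $c>0$ is an absolute constant.

(c) On the $\ell_p$ ball, put $F(x)=\min\{BT,\ R+R(d^{1/r}x/R)^{r'}\}$. There are constants $c_p,c_p'>0$ such that:

- GARD has expected regret $\tilde O_p(F(C/\kappa))$ for all $C\le c_p\kappa R/J$.
- Every $R$-efficient algorithm has worst-case expected regret $\Omega_p(F(C/L))$ for all $C\ge c_p'LR/d^{1/r}$.

**Remark 6.5.** Take the Euclidean ball with $\sigma(z)=1/2+z$, $B=1/2$ and $T\ge d^2$. This is the instance on which Di et al. (2025, proof of Theorem 5.4) establish the uncorrupted lower bound $\Omega(d\sqrt T)$. Together with Theorems 5.2 and 6.3, it gives
$$
V(T,C)=\tilde\Theta\big(d\sqrt T+\min\{\sqrt d\,C,\ T\}\big).
$$
Without knowing $C$, GARD with $R=R_0$ has regret $\tilde O(d\sqrt T+C^2/\sqrt T)$ on this instance for all $C\le d\sqrt T$. At the same uncorrupted regret, the guarantee of RCDB ends at $C=\tilde O(\sqrt T)$.

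## 7 Conclusion

One geometric quantity governs the price of a flipped label and the full trade-off for an unknown budget. For long horizons, the corruption guarantees of Di et al. (2025) are optimal on every finite action set. On curved sets, the price can fall by a factor $\sqrt d$ and the breakdown point can rise by a factor $d$. Neither improvement can be larger on any set.

**Limitations and Future Work.** Our upper bounds require a fixed action set, whereas RCDB allows it to change with the context. The characterization applies for $R\ge R_0$, and some action sets permit smaller uncorrupted regret. The two bounds differ by logarithms and by $L/\kappa$, which is large for a saturating link. The constant $s_{\mathcal A}$ that we obtain for a general polytope can be very large. We do not know whether the trade-off can be attained in polynomial time.

## References

- Abe, N. and Long, P. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
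- Agarwal, A., Agarwal, S. and Patil, P. (2021). Stochastic dueling bandits with adversarial corruption. *ALT*.
- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*
- Bogunovic, I., Losalka, A., Krause, A. and Scarlett, J. (2021). Stochastic linear bandits robust to adversarial attacks. *AISTATS*.
- Cheng, Y., Yao, F., Liu, X. and Xu, H. (2024). Learning from imperfect human feedback: a tale from corruption-robust dueling. arXiv:2405.11204.
- Cohen, M. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.
- Di, Q. and Gu, Q. (2026). Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243.
- Di, Q., He, J. and Gu, Q. (2025). Nearly optimal algorithms for contextual dueling bandits from adversarial feedback. *ICML*. arXiv:2404.10776.
- Foster, D., Golowich, N. and Han, Y. (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*.
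- Foster, D., Kakade, S., Qian, J. and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Garling, D. and Gordon, Y. (1971). Relations between some constants associated with finite dimensional Banach spaces. *Israel J. Math.*
- He, J., Zhou, D., Zhang, T. and Gu, Q. (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*.
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Kim, S., Lee, J. and Yun, S.-Y. (2026). A jointly efficient and near-optimal algorithm for heteroskedastic generalized linear bandits with adversarial corruptions. arXiv:2602.10971.
- Lattimore, T. and Szepesvári, C. (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- Liu, H., Tajdini, A., Wagenmaker, A. and Wei, C.-Y. (2024). Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. *NeurIPS*.
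- Lykouris, T., Mirrokni, V. and Paes Leme, R. (2018). Stochastic bandits robust to adversarial corruptions. *STOC*.
- Oh, Y. (2026). Robust linear dueling bandits with post-serving context under unknown delays and adversarial corruptions. arXiv:2605.01752.
- Pietsch, A. (1967). Absolut $p$-summierende Abbildungen in normierten Räumen. *Studia Math.*
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Saha, A. and Gaillard, P. (2022). Versatile dueling bandits: best-of-both-world analyses for online learning from preferences. arXiv:2202.06694.
- Simchi-Levi, D. and Xu, Y. (2022). Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.*
- Talagrand, M. (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.*
- Vernicos, C. (2014). On the Hilbert geometry of convex polytopes. In *Handbook of Hilbert Geometry*.
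- Zhao, C. and Tan, V. (2026). Best-of-both-worlds FTRL for linear bandits: the interplay of information acquisition, corruption, and geometry. arXiv:2611.01299.

## A Proofs of the Theorems in Section 5

We first record what $R\ge R_0$ provides. Since $\kappa B\le1/2$ and $\kappa R\ge1$, we have $s\le T$ and $J\le\log_2(2T)$. Hence $m=O(d\log^2(4dT))$ and $\ell=O(\log(4dT))$. For $c_1$ large enough,
$$
\frac{6JDMm+32JD\sqrt{2\ell T}}{\kappa R}\le\frac1{20},\qquad 4(m+1)B\le R.\tag{3}
$$
Epoch $k$ is scheduled for at least $n_k=2^{k-1}T/s$ rounds. Therefore
$$
\text{a completed epoch has}\quad n_k\le T,\quad k\le J,\quad |\hat\theta_k/\epsilon_k|_{\mathcal A}\le2^{k-1}\le s.\tag{4}
$$

### A.1 Proof of Theorem 5.3

Round $\lambda$ down to an element of $\Lambda$. By Lemma 3.4, this at most doubles $\Gamma(\lambda,s)$. The first factor in Lemma 5.1 is then at most $1/20+96/2000<1/10$. We work on the event of that lemma.

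Write $\Delta=\Delta_{\theta^*}$ and $\hat\Delta_k=\Delta_{\hat\theta_k}$. We claim that in every epoch that is started,
$$
\hat\Delta_k\le2\Delta+\lambda\epsilon_k\qquad\text{and}\qquad\Delta\le2\hat\Delta_k+\lambda\epsilon_k\qquad\text{on }\mathcal A.\tag{5}
$$
For $k=1$, this holds because $\hat\Delta_1=0$ and $\Delta\le B=\epsilon_1$.

Suppose (5) holds for a completed epoch $k$. Let $e(a)=\langle a-\hat a_k,\hat\theta_{k+1}-\theta^*\rangle$. Lemma 5.1 and (5) give $|e|\le(\Delta+\lambda\epsilon_k)/5$. If $a^*$ is an optimal action, then
$$
\begin{aligned}
\hat\Delta_{k+1}(a)&=\Delta(a)-\Delta(\hat a_{k+1})+e(\hat a_{k+1})-e(a)\le\tfrac65\Delta(a)+\tfrac25\lambda\epsilon_k,\\
\hat\Delta_{k+1}(a)&\ge\langle a^*-a,\hat\theta_{k+1}\rangle=\Delta(a)+e(a^*)-e(a)\ge\tfrac45\Delta(a)-\tfrac25\lambda\epsilon_k.
\end{aligned}
$$
Since $\epsilon_{k+1}=\epsilon_k/2$, these imply (5) for $k+1$.

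By (5), playing $(a,\hat a_k)$ costs at most $2\hat\Delta_k(a)+2\lambda\epsilon_k$. Since $\hat\Delta_k\le\min\{\epsilon_kg,B\}$, we have $\sum_aN_a\hat\Delta_k(a)\le R+mB$. The epoch has at most $2n_k+m+1$ rounds. Its regret is thus at most
$$
2(R+mB)+2\lambda\epsilon_k(2n_k+m+1)\le\lambda\big(6R+4(m+1)B\big)\le7\lambda R,
$$
where the last step uses (3).

At most $J+1$ epochs are started. The failure event contributes at most $2BT/s=2R$ to the expectation. The total is at most $(7J+9)\lambda R\le16J\lambda R$. ∎

### A.2 Proof of Theorem 5.4

**The reference instance.** Put $\epsilon=R/T$, $\bar\lambda=40\lambda$ and $\bar s=s/5$, so that $\bar\lambda\le\bar s$. Choose $\theta_0$ with $|\theta_0|_{\mathcal A}\le\bar s$ and $\gamma:=\gamma_{\bar\lambda}(\theta_0)\ge\Gamma(\bar\lambda,\bar s)/2$. By Lemma 3.4,
$$
\gamma\ge1/4\qquad\text{and}\qquad\gamma\ge\Gamma(\lambda,s)/400.
$$
Run the algorithm without flips on $\bar\theta=\epsilon\theta_0\in\Theta$, and define
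$$
\mu=\frac1T\,\mathbb E\sum_{t=1}^T(\delta_{a_t}+\delta_{b_t}).
$$
This measure has mass $2$, and efficiency gives $\int\Delta_{\theta_0}\,d\mu\le1$.

**The hidden instance.** The measure $(\gamma/4)\mu$ has cost at most $3\gamma/4$, so it is not feasible. Hence some $f\in\mathrm{Aff}$ satisfies
$$
\|f\|_{\theta_0,\bar\lambda}=1,\qquad\int|f|\,d\mu<4/\gamma.
$$
After changing the sign of $f$ if necessary, there is $a_0\in\mathcal A$ with $f(a_0)=\Delta_{\theta_0}(a_0)+\bar\lambda$.

Let $\theta^*=\epsilon(\theta_0+\nabla f)$. Since $|f|\le2\bar s$ on $\mathcal A$, we have $|\theta^*|_{\mathcal A}\le5\epsilon\bar s=B$. For every $a\in\mathcal A$,
$$
\Delta_{\theta^*}(a)\ge\langle a_0-a,\theta^*\rangle=\epsilon\big(\Delta_{\theta_0}(a)+\bar\lambda-f(a)\big)\ge\epsilon\big(\bar\lambda-|f(a)|\big).\tag{6}
$$

**The attack.** Let $p_t$ and $\bar p_t$ be the means of the label under $\theta^*$ and $\bar\theta$. First consider an adversary with no budget, who acts as follows.

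- If $p_t>\bar p_t$, it flips a label $1$ with probability $(p_t-\bar p_t)/p_t$.
- If $p_t<\bar p_t$, it flips a label $0$ with probability $(\bar p_t-p_t)/(1-p_t)$.

The reported label has conditional mean $\bar p_t$. The learner's transcript therefore has the same law as in the reference instance. A flip occurs with conditional probability $|p_t-\bar p_t|\le L\epsilon|f(a_t)-f(b_t)|$.

Let $Z$ be the number of flips, and let $Y=\sum_t(|f(a_t)|+|f(b_t)|)$. Then
$$
\mathbb EY\le4T/\gamma\le16T,\qquad \mathbb EZ\le L\epsilon\,\mathbb EY\le4LR/\gamma\le C/4.
$$
By Markov's inequality, the event $\{Y\le64T,\ Z\le C\}$ has probability at least $1/2$.

The actual adversary uses the same coins, but never exceeds $C$ flips. On this event the two interactions coincide, and (6) gives
$$
\mathrm{Regret}(T)\ge\epsilon(2T\bar\lambda-Y)\ge(80\lambda-64)R\ge16\lambda R.
$$
Regret is nonnegative, so its expectation is at least $8\lambda R$. ∎

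### A.3 Proof of Theorem 5.2

For the upper bound, take $R=\max\{R_0,\ 2000\log_2(2T)R_C\}$. If $R>BT$, the trivial bound $2BT$ suffices. Otherwise $\Gamma(1,BT/R)\le\kappa R_C/C$, so Theorem 5.3 applies with $\lambda=1$.

For the lower bound, suppose an algorithm has worst-case expected regret at most $R$, where $0<R\le\min\{BT/200,\ \kappa R_C/(6400L)\}$. It is then $R$-efficient. Since $R\le R_C$,
$$
\Gamma(1,BT/R)\ge\kappa R_C/C\ge6400LR/C.
$$
Theorem 5.4 with $\lambda=1$ gives regret at least $8R$, a contradiction. ∎

## B Proofs of Lemmas 3.4, 4.1 and 5.1

### B.1 Proof of Lemma 3.4

The gap functions are exactly the affine functions with minimum zero on $\mathcal A$. This gives affine invariance. Monotonicity is immediate from the definition.

Since $\|f\|_{\theta,\lambda}\le c\|f\|_{\theta,c\lambda}$, we have $\gamma_\lambda(\theta)\le c\gamma_{c\lambda}(\theta)$. A measure feasible for $\theta$ is feasible for $c\theta$, at no more than $c$ times the cost. These two facts give the scaling inequalities.

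Testing feasibility with $f=g:=\Delta_\theta+1$ gives the lower bound on $\gamma_\lambda(\theta)$.

For the upper bound, we use a barycentric spanner (Awerbuch and Kleinberg, 2008). Choose $a_1,\dots,a_D\in\mathcal A$ to maximize the absolute determinant of the vectors $(1,a_i)/g(a_i)$. By Cramer's rule, every $(1,a)/g(a)$ is a combination of these vectors with coefficients in $[-1,1]$. Hence $|f(a)|/g(a)\le\sum_i|f(a_i)|/g(a_i)$. The measure $\sum_i\delta_{a_i}/g(a_i)$ is therefore feasible, and its cost is $D$. ∎

### B.2 Proof of Lemma 4.1

Fix $\lambda\in\Lambda$ and take a nearly optimal feasible measure. Moving its mass to a fine finite net changes $\int|f|\,d\mu$ arbitrarily little, uniformly over $\|f\|_{u,\lambda}\le1$. After a small rescaling, we obtain a finitely supported feasible measure of cost at most $2\gamma_\lambda(u)$.

Apply Lemma D.2 with exponent $1$ to the space $\mathrm{Aff}$, which contains $g$. This gives a feasible measure $\nu$ on $O(D\log D)$ points, with cost at most $4\gamma_\lambda(u)$. The probability measure $q_\lambda$ proportional to $g\nu$ satisfies
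$$
\|f\|_{u,\lambda}\le4\gamma_\lambda(u)\int|f/g|\,dq_\lambda.
$$

Next apply Lemma D.1, and then Lemma D.2 with exponent $2$, to the space $\{f/g:f\in\mathrm{Aff}\}$. This space contains the constant $1$, so the resulting measure has mass at most $2$. Its normalization $q_0$ has $O(D\log D)$ support points and satisfies
$$
\|f\|_{u,1}^2\le2D\int(f/g)^2\,dq_0.
$$
The mixture $q=\frac12q_0+\frac1{2J}\sum_{\lambda\in\Lambda}q_\lambda$ satisfies (1). ∎

### B.3 Proof of Lemma 5.1

Condition on the history before an epoch $k$ whose schedule fits in the horizon. The schedule is now fixed, so the true labels in the epoch are independent. In this proof, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the norms of $L_1(q)$ and $L_2(q)$.

**Step 1: separating noise from corruption.** Let $\bar l_a$ be the mean true label for $a\in S$. Write
$$
y=h_{\theta^*}+\zeta+\xi,\qquad\text{where}\quad \xi(a)=\frac{\psi(\bar l_a)-\mathbb E\psi(\bar l_a)}{\epsilon_kg(a)}.
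$$
The function $\psi$ is $1/\kappa$-Lipschitz, and its derivative is $M/\kappa$-Lipschitz. If $C_a$ labels for $a$ are flipped, then
$$
|\psi(\bar o_a)-\psi(\bar l_a)|\le\frac{C_a}{\kappa N_a},\qquad |\mathbb E\psi(\bar l_a)-\psi(\mathbb E\bar l_a)|\le\frac{M}{8\kappa N_a}.
$$
The second bound uses Taylor's theorem and $\mathrm{Var}(\bar l_a)\le1/(4N_a)$. Since $N_a\epsilon_kg(a)\ge Rq(a)$, we get
$$
\|\zeta\|_1\le\frac{C+Mm/8}{\kappa R}.\tag{7}
$$

**Step 2: the noise is plausible.** By Lemma D.3, the independent centered variables $\xi(a)$ are sub-Gaussian with variance proxies
$$
\frac1{4\kappa^2N_a\epsilon_k^2g(a)^2}\le\frac{n_k}{4\kappa^2R^2q(a)}\le\frac{\tau^2}{q(a)}.
$$
Here we used $g\ge1$ and (4). So $\langle w,\xi\rangle_q$ has variance proxy $\tau^2\|w\|_2^2$ for every fixed $w$.

Apply the sub-Gaussian tail bound to an orthonormal basis of $X$ and to all the vectors $w_{\lambda,v}$. Using $|\mathcal V_\lambda|\le(2m)^{K_\lambda}$, $D\le m$ and $2me^{-\ell}\le1$, we obtain
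$$
\mathbb P(\xi\notin\mathcal N)\le2De^{-\ell}+\sum_{\lambda\in\Lambda}2(2me^{-\ell})^{K_\lambda}\le6mJe^{-\ell}=\frac1{Js}.
$$
By (4), with probability at least $1-1/s$ we have $\xi\in\mathcal N$ in all completed epochs. Assume this from now on.

**Step 3: the error is close to a listed direction.** Let $\hat\zeta=y-h_{\hat\theta_{k+1}}-\hat z$. The pair $(\theta^*,\xi)$ is a candidate in Step 6 of the algorithm, so $\|\hat\zeta\|_1\le\|\zeta\|_1$. Therefore
$$
h:=h_{\hat\theta_{k+1}}-h_{\theta^*}=x+z,
$$
where $x=\zeta-\hat\zeta$ has $t:=\|x\|_1\le2\|\zeta\|_1$, and $z=\xi-\hat z\in2\mathcal N$.

For every $h'\in X$, (1) gives $|\langle\chi_a,h'\rangle_q|=|h'(a)|\le2\sqrt D\|h'\|_2$. Thus $\|P\chi_a\|_2\le2\sqrt D$.

If $t>0$, then $Px/t$ is the mean of the random vector that equals $\mathrm{sign}(x(a))P\chi_a$ with probability $q(a)|x(a)|/t$. The average of $K_\lambda$ independent copies has mean squared error at most $4D/K_\lambda$. Hence some $v\in\mathcal V_\lambda$ satisfies
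$$
\|Px-tv\|_2\le\frac{2t\sqrt D}{\sqrt{K_\lambda}}\le\frac{tG_\lambda}{2\sqrt D}.
$$
If $t=0$, every $v$ satisfies this. Since $h=Px+Pz$, the first inequality in (1) yields
$$
\|h-tv\|_{(\lambda)}\le2\sqrt D\,\big(\|Px-tv\|_2+\|Pz\|_2\big)\le tG_\lambda+4D\tau\sqrt{2\ell}.\tag{8}
$$

**Step 4: testing that direction.** Let $w=w_{\lambda,v}$. By (2),
$$
\|h\|_{(\lambda)}\le\langle w,tv\rangle_q+\|h-tv\|_{(\lambda)}\le\langle w,h\rangle_q+2\|h-tv\|_{(\lambda)}.
$$
Moreover, $\|w\|_\infty\le G_\lambda$, $z\in2\mathcal N$ and $G_\lambda\sqrt{K_\lambda}\le4D+G_\lambda$. So
$$
\langle w,h\rangle_q=\langle w,x\rangle_q+\langle w,z\rangle_q\le tG_\lambda+2(4D+G_\lambda)\tau\sqrt{2\ell}.
$$
Combining these two displays with (8) gives
$$
\|h\|_{(\lambda)}\le6G_\lambda\|\zeta\|_1+(16D+2G_\lambda)\tau\sqrt{2\ell}.
$$
By (4) and Lemma 3.4, $G_\lambda\le8J\Gamma(\lambda,s)\le8JD$. With (7), we obtain
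$$
\|h\|_{(\lambda)}\le\frac{48J\Gamma(\lambda,s)C}{\kappa R}+\frac{6JDMm+32JD\sqrt{2\ell T}}{\kappa R}.
$$
The last term is at most $1/20$ by (3). Finally, by definition,
$$
\|h\|_{(\lambda)}=\max_{a\in\mathcal A}\frac{|\langle a-\hat a_k,\hat\theta_{k+1}-\theta^*\rangle|}{\Delta_{\hat\theta_k}(a)+\lambda\epsilon_k}.
$$
This proves the lemma. ∎

## C Proofs of the Results in Section 6

Integrating against a feasible measure shows that, for any finite family $f_i\in\mathrm{Aff}$,
$$
\sum_i|f_i|\le A\,(\Delta_\theta+1)\ \text{ on }\mathcal A\quad\Longrightarrow\quad\gamma_\lambda(\theta)\ge\frac1A\sum_i\|f_i\|_{\theta,\lambda}.\tag{9}
$$
The same holds with averages in place of sums.

### C.1 Proof of Theorem 6.1

Lemma 3.4 gives the upper bound and $\Gamma(\lambda,\infty)\ge1$.

After scaling and rotating, $\mathcal A$ lies in the Euclidean unit ball and contains $e_1$. Let $\Delta(a)=1-a_1$, so that $\sum_{i\ge2}a_i^2\le2\Delta(a)$. The coordinates of $z(a)=(1,\Delta(a),a_2,\dots,a_d)$ form a basis of $\mathrm{Aff}$. For a probability measure $\pi$ on $\mathcal A$ and $\epsilon>0$, define
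$$
H_\epsilon(\pi)=\int\frac{zz^\top}{(\Delta+\epsilon)^2}\,d\pi,\qquad W(\epsilon)=\sup_\pi\det H_\epsilon(\pi)>0.
$$
The diagonal entries of $H_\epsilon(\pi)$ are at most $\epsilon^{-2},1,\epsilon^{-1},\dots,\epsilon^{-1}$. Hadamard's inequality gives $W(\epsilon)\le\epsilon^{-D}$.

Let $\gamma>\gamma_\lambda(e_1/\epsilon)$. Take a feasible $\mu$ of cost at most $\gamma$, and let $q$ be the probability measure proportional to $(\Delta+\epsilon)\mu$. For all $v\in\mathbb R^D$ and $a\in\mathcal A$,
$$
\frac{|\langle v,z(a)\rangle|}{\Delta(a)+\lambda\epsilon}\le\gamma\int\frac{|\langle v,z\rangle|}{\Delta+\epsilon}\,dq\le\gamma\sqrt{v^\top H_\epsilon(q)v}.
$$
So $H_\epsilon(q)$ is invertible, and $z^\top H_\epsilon(q)^{-1}z\le\gamma^2(\Delta+\lambda\epsilon)^2$ on $\mathcal A$. Consequently, for every $\pi$,
$$
\mathrm{tr}\big(H_\epsilon(q)^{-1}H_{\lambda\epsilon}(\pi)\big)\le\gamma^2.\tag{10}
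$$
With $\lambda=1$ and $\pi=q$, this says $\gamma^2\ge D$. Since $\epsilon$ is arbitrary, $\Gamma(1,s)\ge\sqrt D$ for every $s>0$.

Now let $\gamma>\Gamma(\lambda,\infty)$. The arithmetic–geometric mean inequality turns (10) into $W(\lambda\epsilon)\le(\gamma^2/D)^DW(\epsilon)$, for every $\epsilon>0$. Iterating $k$ times gives
$$
0<W(1)\le(\gamma^2/D)^{Dk}\,W(\lambda^{-k})\le(\lambda\gamma^2/D)^{Dk}.
$$
Letting $k\to\infty$ shows that $\lambda\gamma^2\ge D$. ∎

### C.2 Proof of Theorem 6.2

Choose faces $F_0\subset F_1\subset\dots\subset F_d=\mathrm{conv}\,\mathcal A$ with $\dim F_i=i$. For $1\le i\le d$, let $h_i$ be an affine function that is nonnegative on $F_d$ and vanishes there exactly on $F_{i-1}$. Let $v_i$ be a vertex of $F_i$ outside $F_{i-1}$. Then $v_i\in\mathcal A$ and $h_i(v_i)>0$, while $h_j(v_i)=0$ for $j>i$.

For $t\ge1$, put $h=\sum_it^ih_i$. This function is nonnegative on $\mathcal A$ and vanishes at the vertex $F_0$. So $\lambda h=\Delta_\theta$ for some $\theta$. Applying (9) with $f_i=\lambda t^ih_i$ and $A=1$ gives
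$$
\gamma_\lambda(\theta)\ge\sum_{i=1}^d\frac{t^ih_i(v_i)}{1+\sum_{j\le i}t^jh_j(v_i)}.
$$
The right side does not depend on $\lambda$, and it tends to $d$ as $t\to\infty$. This proves the first claim. For the second, fix $t$ so that the right side is at least $d/2$, and take $s_{\mathcal A}=\max_{\mathcal A}h$.

For the simplex with vertices $0,e_1,\dots,e_d$ and the cube with vertices $\{0,1\}^d$, use $h(a)=\sum_ia_i$ and $f_i(a)=\lambda a_i$. Evaluating at $e_i$ gives $\|f_i\|_{\theta,\lambda}\ge1/2$. The maximum of $h$ is $1$ for the simplex and $d$ for the cube. ∎

### C.3 Proof of Theorem 6.3

Both upper bounds use the following design.

**Lemma C.1.** Suppose $0,a^*\in\mathcal A$ and $\max_{a\in\mathcal A}\langle\vartheta,a\rangle=\langle\vartheta,a^*\rangle=1$. Let $\theta=\vartheta/\epsilon$ with $0<\epsilon\le1$. Let $\eta_1,\dots,\eta_d>0$, and put $x=a^*+(\omega_i\eta_i)_{i\le d}$ for independent uniform signs $\omega_i$. Assume that:

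1. there is $t=t(\omega)>0$ with $x/t\in\mathcal A$ and $\mathbb Et\le1+\epsilon$;
2. every $a\in\mathcal A$ satisfies $\big\|\big((a_i-a_i^*)/\eta_i\big)_i\big\|_2\le G\,(\Delta_\theta(a)+\lambda)$.

Then $\gamma_\lambda(\theta)\le6(1+6G)$.

*Proof.* Let $\nu_1=\mathbb E[t\,\delta_{x/t}]$. Its mass is at most $2$, and
$$
\int\Delta_\theta\,d\nu_1=\mathbb E[t-\langle\vartheta,x\rangle]/\epsilon\le1.
$$
Hence $\nu=\nu_1+\delta_{a^*}+\epsilon\delta_0$ has cost at most $6$.

Given $f\in\mathrm{Aff}$, put $I=\int|f|\,d\nu$, $\alpha=f(a^*)$ and $\beta=\epsilon(f(0)-f(a^*))$. Then $|\alpha|,|\beta|\le I$. The affine function $f-\alpha-\beta\Delta_\theta$ vanishes at $0$ and at $a^*$. It therefore equals $\langle v,\cdot\rangle$ for some $v$ with $\langle v,a^*\rangle=0$. Lemma D.4 gives
$$
\tfrac1{\sqrt2}\|(v_i\eta_i)_i\|_2\le\mathbb E|\langle v,x\rangle|=\int|\langle v,\cdot\rangle|\,d\nu_1\le I+2|\alpha|+|\beta|\le4I.
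$$
By the Cauchy–Schwarz inequality and condition 2,
$$
|f(a)|\le I(1+\Delta_\theta(a))+|\langle v,a-a^*\rangle|\le(1+6G)\,I\,(\Delta_\theta(a)+\lambda).
$$
Thus $(1+6G)\nu$ is feasible. ∎

Small parameters reduce to the case $\epsilon=1$. Indeed, let $\theta=c\vartheta$ with $0\le c\le1$, and suppose $\Delta_\vartheta\le2\lambda$ on $\mathcal A$. Then $\|f\|_{\theta,\lambda}\le3\|f\|_{\vartheta,\lambda}$ and $\Delta_\theta\le\Delta_\vartheta$, so
$$
\gamma_\lambda(\theta)\le3\gamma_\lambda(\vartheta).\tag{11}
$$

**Upper bound in (a).** By (11), it suffices to treat $\theta=\vartheta/\epsilon$ with $\|\vartheta\|_{p'}=1$ and $\epsilon\le1$. The maximizer $a^*$ satisfies $\vartheta_i=\mathrm{sign}(a_i^*)|a_i^*|^{p-1}$. Define
$$
\beta_i(h)=\frac{|a_i^*+h|^p-|a_i^*|^p}{p}-\vartheta_ih,\qquad \varphi_i(h)=h^2(|a_i^*|+|h|)^{p-2}.
$$
For $h\ne0$, the ratio $\beta_i/\varphi_i$ is positive, continuous and homogeneous of degree zero in $(a_i^*,h)$. It tends to $(p-1)/2$ as $h/a_i^*\to0$. So there is $A_p\ge1$, depending only on $p$, with
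$$
\varphi_i/A_p\le\beta_i\le A_p\varphi_i.
$$
Also, $\varphi_i(h)/h^r$ is nondecreasing for $h>0$.

For $x\in\mathbb R^d$, let
$$
t(x)=1+\frac{\|x\|_p^p-1}{p}=\langle\vartheta,x\rangle+\sum_i\beta_i(x_i-a_i^*).\tag{12}
$$
Then $t(x)>0$, and $t(x)\ge\|x\|_p$ by convexity. Choose $\eta_i>0$ with $\varphi_i(\eta_i)=\epsilon/(A_pd)$. By (12), condition 1 of Lemma C.1 holds.

For $a\in\mathcal A$ we have $t(a)\le1$, so (12) gives $\sum_i\beta_i(a_i-a_i^*)\le\epsilon\Delta_\theta(a)$. Put $y_i=|a_i-a_i^*|/\eta_i$. If $y_i\ge1$, then $\varphi_i(a_i-a_i^*)\ge y_i^r\varphi_i(\eta_i)$. Hence $\sum_{y_i\ge1}y_i^r\le A_p^2d\,\Delta_\theta(a)$. Since $r\le2$,
$$
\|y\|_2\le\sqrt d+\big(A_p^2d\,\Delta_\theta(a)\big)^{1/r}\le2A_p^2d^{1/r}(\Delta_\theta(a)+\lambda)^{1/r}\le2A_p^2d^{1/r}\lambda^{-1/r'}(\Delta_\theta(a)+\lambda).
$$
Lemma C.1 now gives the upper bound.

**Lower bound in (a).** We have $\Gamma(\lambda,s)\ge1/2$ by Lemma 3.4, so we may assume $d\ge2$. In both cases below, we choose $\theta$ with $|\theta|_{\mathcal A}=\lambda\le s$. Then $\|f\|_{\theta,\lambda}\ge\max_{\mathcal A}|f|/(2\lambda)$ for all $f$.

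Suppose $p\le2$. Take $\Delta_\theta(a)=\lambda(1-a_1)/2$ and $f_i(a)=a_i$ for $i\ge2$. Then
$$
\sum_{i\ge2}|a_i|^p\le1-|a_1|^p\le p(1-a_1)\le4\Delta_\theta(a)/\lambda.
$$
Hölder's inequality gives $\sum_{i\ge2}|f_i|\le4(d-1)^{1/p'}\lambda^{-1/p}(\Delta_\theta+1)$. By (9), $\gamma_\lambda(\theta)\ge(d-1)^{1/p}\lambda^{-1/p'}/8$.

Suppose $p\ge2$. Rescale the ball to $\{a:\frac1d\sum_i|a_i|^p\le1\}$, and take $\Delta_\theta(a)=\frac\lambda2\big(1-\frac1d\sum_ia_i\big)$. On this set $\frac1d\sum_ia_i^2\le1$, so $\frac1d\sum_i(a_i-1)^2\le4\Delta_\theta(a)/\lambda$. For uniform signs $\omega_j$, let
$$
f_\omega(a)=\frac1d\sum_{j\le d/2}\omega_j(a_{2j-1}-a_{2j}).
$$
Then
$$
\mathbb E|f_\omega(a)|\le\sqrt{\frac{8\Delta_\theta(a)}{\lambda d}}\le\sqrt{\frac2{\lambda d}}\,(\Delta_\theta(a)+1).
$$
The set contains all sign vectors, so $\max_{\mathcal A}f_\omega\ge2\lfloor d/2\rfloor/d\ge2/3$. By (9), $\gamma_\lambda(\theta)\ge\sqrt{d/(18\lambda)}$.

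**Proof of (b).** Let $|\theta|_{\mathcal A}\le s$, and write $\theta$ as a nonnegative multiple of a unit vector $n$. A maximizer $a^*$ of $\langle n,\cdot\rangle$ lies in a ball of radius $\varrho$ inside $\mathcal A$. Translate the center of that ball to $0$, so that $a^*=\varrho n$. Put $\vartheta=n/\varrho$, and note that $\Delta_\vartheta\le2/\varrho\le2\lambda$.

By (11), at the cost of a factor $3$, we may assume $\theta=\vartheta/\epsilon$ with $1\le1/\epsilon\le s$. The upper limit holds because $|\vartheta|_{\mathcal A}\ge2$ and $s\ge1$.

Take $\eta_i=\varrho\sqrt{\epsilon/d}$ and $t=(1+\|x\|_2^2/\varrho^2)/2$. Then $\|x/t\|_2\le\varrho$ and $\mathbb Et=1+\epsilon/2$, so condition 1 of Lemma C.1 holds. The norm in condition 2 is at most $2\sqrt{d/\epsilon}/\varrho\le2\lambda$, so we may take $G=2$. The resulting bound is $3\cdot6\cdot13=234$. ∎

### C.4 Proof of Corollary 6.4

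For (a), apply Theorem 5.4 with $\lambda=s/200$ and $\Gamma\ge1/2$. On a polytope, use $\lambda=s/\max\{200,s_{\mathcal A}\}$ and $\Gamma\ge d/2$.

For (b), apply Theorems 5.3 and 6.3(b) with $\lambda=\sqrt{ds}/\varrho$.

For (c), let $k_p$ and $K_p$ be the lower and upper constants in Theorem 6.3(a). If $C\le\kappa R/(4000K_pJ)$, then Theorem 5.3 applies with
$$
\lambda=\max\Big\{1,\Big(\frac{4000K_pJd^{1/r}C}{\kappa R}\Big)^{r'}\Big\}.
$$
Here and in (b), if $\lambda>s$, we use the trivial bound $2BT\le2\lambda R$ instead.

If $C\ge6400LR/(k_pd^{1/r})$, then Theorem 5.4 applies with
$$
\lambda=\min\Big\{\frac s{200},\Big(\frac{k_pd^{1/r}C}{6400LR}\Big)^{r'}\Big\}\ge1.
$$
These two choices give the stated bounds. ∎

## D Auxiliary Lemmas

**Lemma D.1** (Kiefer and Wolfowitz, 1960). Let $E$ be a $D$-dimensional space of continuous functions on a compact set. There is a finitely supported probability measure $\pi$ with $\|h\|_\infty^2\le D\int h^2\,d\pi$ for all $h\in E$.

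**Lemma D.2** (Talagrand, 1990; Cohen and Peng, 2015). Let $\mu$ be a finitely supported measure, let $E$ be a space of functions of dimension at most $D$, where $D\ge2$, and let $j\in\{1,2\}$. There is a measure $\nu$ on $O(D\log D)$ points of the support of $\mu$ such that
$$
\int|h|^j\,d\mu\le\int|h|^j\,d\nu\le2\int|h|^j\,d\mu\qquad\text{for all }h\in E.
$$

**Lemma D.3** (McDiarmid's inequality). Let $Y$ be a function of $N$ independent variables, each of which can change $Y$ by at most $c$. Then $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2Nc^2/8}$ for all real $t$. That is, $Y-\mathbb EY$ is sub-Gaussian with variance proxy $Nc^2/4$.

**Lemma D.4** (Khintchine's inequality). For independent uniform signs $\omega_i$ and any $v\in\mathbb R^d$, we have $\mathbb E\big|\sum_i\omega_iv_i\big|\ge\|v\|_2/\sqrt2$.
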